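# A Short Proof of the Tolerance Bound for Distributed PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the bound of Huang, Nguyen, Garofalakis, Jordan, Joseph and Taft on the covariance and eigenvalue errors that local filtering causes in distributed Principal Component Analysis (PCA). We give a short, self-contained proof of the bound with its original constants, both in expectation and with high probability. The proof needs only independent, centered errors with finite fourth moments. The expectation bound is read off from a single Gram matrix, and the probability bound follows from two uses of one elementary variance inequality. With $n$ identical monitors the failure probability is $O(1/n)$, whatever the data and the window length. For unequal monitors, we determine exactly when the original high-probability claim holds for all data.

## 1 Introduction

A distributed monitoring system can save bandwidth by letting each node report its measurements approximately. The saving is useful only if the resulting error in the global analysis can be predicted. For instance, a coordinator that detects network anomalies by PCA needs to know how far the spectrum of the data it receives can be from the spectrum of the true data.

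Huang et al. [7] answered this question with an explicit tolerance $Tol_F$, computed from the moments of the filtering errors and the observed eigenvalues. Their main result, Equation (3) of [7], says that $Tol_F$ bounds the normalized covariance error, and hence the eigenvalue error, with high probability in large systems. Their appendix derives an expectation bound from moment formulas for random points on a sphere. It then supports the probability claim with a partial variance calculation.

In this paper, we prove both statements from first principles. We drop the assumption of radial symmetry, and with it all calculations on the sphere. We also avoid expanding the variances, since a gradient computation bounds the one difficult variance in terms of itself. The probability claim in [7] omits a necessary condition, namely that no monitor carries a fixed share of the total error variance. Our bound gives the claim whenever this condition holds, and we show that the claim is false otherwise.

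**Prior Work.** The framework of [7], which also appears in [8], belongs to stochastic perturbation theory [11]. Our comparisons refer to [7], and we know of no earlier complete proof of its probability claim. The closest concentration results are the Frobenius-norm bounds for sample covariance matrices in [2, 3, 9]. Their upper bounds concern i.i.d. centered sub-Gaussian rows, whereas the rows here have arbitrary means and the constants are prescribed.

Our ingredients are classical. The expectation bound keeps the triangle inequality used in [7], and its second-moment calculation is of a standard kind (see, e.g., [9]). Our variance inequality is a Poincaré inequality for a restricted class of polynomials, proved by the usual tensorization argument [1, 5]. Treating diagonal and off-diagonal terms separately is familiar from the Hanson–Wright inequality [10]. The deterministic perturbation bounds are known [4, 6, 12], and we reprove them for completeness. Our contribution is the short argument that combines these ideas, together with the exact condition for the probability claim.

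**Organization.** Section 2 describes the model, and Section 3 states the results. Section 4 examines their sharpness and compares the two proofs. Section 5 concludes. All proofs are in the appendix, with the main one in Section 6.2.

## 2 Problem description and background

There are $n$ monitors and a window of $m$ time steps. The true data form a fixed real $m\times n$ matrix $Y$, with one column per monitor. The coordinator sees $\hat Y=Y+W$, where $W$ is the filtering error. Put

$$A=Y^TY,\qquad \hat A=\hat Y^T\hat Y,\qquad \Delta=A-\hat A .$$

Let $\lambda_i$ and $\hat\lambda_i$ be the eigenvalues of $A$ and $\hat A$ in decreasing order. Throughout, $\|\cdot\|$ is the Frobenius norm, so $\sum_i\lambda_i=\|Y\|^2$ and $\sum_i\hat\lambda_i=\|\hat Y\|^2$. The *eigen-error* is

$$\epsilon_{eig}=\Big(\frac1n\sum_{i=1}^n(\hat\lambda_i-\lambda_i)^2\Big)^{1/2}.$$

**The error model.** We assume the following.

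1. The entries of $W$ are independent and have mean zero.
2. The entries of column $i$ have variance $\sigma_i^2$ and finite fourth moment $\mu_i^4$.

These conditions are implied by those of [7], which also requires radially symmetric columns. Excluding the trivial case $W=0$, define

$$\sigma=\sum_{i=1}^n\sigma_i^2,\qquad \beta=\max_{i:\,\sigma_i>0}\frac{\mu_i^4}{\sigma_i^2},\qquad \rho=\frac{\beta}{\sigma}.$$

The ratio $\rho$ measures the influence of a single monitor. If the errors of monitor $i$ lie in $[-\delta_i,\delta_i]$, then $\beta\le\max_i\delta_i^2$. If all errors are uniform on $[-\delta,\delta]$, which is the model used in the experiments of [7], then $\rho=9/(5n)$.

Under radial symmetry with $m\ge2$, the variables $(W_{1i}+W_{2i})/\sqrt2$ and $W_{1i}$ have the same fourth moment, which forces $\mu_i^4=3\sigma_i^4$. So under the assumptions of [7],

$$\rho=3\max_i\sigma_i^2/\sigma, \tag{1}$$

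and equal variances give $\rho=3/n$.

**The tolerance.** The quantity in Equation (3) of [7] is

$$Tol_F=\frac{2\sqrt{\sigma\sum_i\hat\lambda_i}+B}{\sqrt n},\qquad B=\Big(m^2\sum_i\sigma_i^4+m\sum_i(\mu_i^4-\sigma_i^4)+m\sigma^2\Big)^{1/2}. \tag{2}$$

We write $Tol_F^{\circ}$ for the same expression with $\lambda_i$ in place of $\hat\lambda_i$.

## 3 The tolerance bound for distributed PCA

### 3.1 Overview of the approach

Both second moments needed for the expectation bound are determined by $WW^T$. Each entry of this matrix is a sum of independent terms, so they can be written down at once.

For the probability bound, the term $B$ absorbs the bias $\mathbb E\hat A-A$. It remains to compare $\|\hat A-\mathbb E\hat A\|^2$ with $4\sigma\|\hat Y\|^2$. On average, the off-diagonal entries use at most half of this allowance, and the diagonal entries use at most a fraction $\rho$. Markov's inequality therefore handles the diagonal. The off-diagonal contribution has degree at most two in each error, which lets us bound its variance through its gradient.

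### 3.2 Tracking the covariance matrix

**Theorem 1.** *For all $m$, $n$ and $Y$:*

*(a)* $\ \mathbb E\|\Delta\|/\sqrt n\le Tol_F^{\circ}\le\mathbb E\,Tol_F$.

*(b) With probability at least $1-160\rho$, we have $\|\Delta\|/\sqrt n\le Tol_F$. If $\sum_i\lambda_i\ge4m\sigma$, the same holds with $Tol_F^{\circ}$.*

The last sentence covers the variant in the appendix of [7], which uses the true eigenvalues and treats the signal as dominating the noise.

That appendix also approximates $B^2$ by $m(m+n)\sum_i\sigma_i^4$. Part (b) remains true with this replacement. Part (a) remains true if $\mu_i^4\le2\sigma_i^4$ for all $i$, as is the case for uniform errors.

### 3.3 Effects on eigenvalues and the residual subspace

For $1\le k<n$, let $C_{ab}$ and $\hat C_{ab}$ be the orthogonal projections onto the spans of the last $n-k$ eigenvectors of $A$ and $\hat A$.

**Proposition 2** ([4, 6, 12]). *We always have $\epsilon_{eig}\le\|\Delta\|/\sqrt n$. Moreover, with $\nu=\hat\lambda_k-\hat\lambda_{k+1}$ and $\nu'=\hat\lambda_k-\lambda_{k+1}$,*

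$$\nu'\,\|C_{ab}-\hat C_{ab}\|\le\sqrt2\,\|\Delta\|,\qquad \nu\,\|C_{ab}-\hat C_{ab}\|\le2\,\|\Delta\|.$$

Together with Theorem 1, this gives the eigen-error guarantees

$$\mathbb E\,\epsilon_{eig}\le Tol_F^{\circ},\qquad \mathbb P(\epsilon_{eig}>Tol_F)\le160\rho .$$

Equation (2) of [7] pairs the constant $\sqrt2$ with the gap $\nu$, but that gap requires the constant $2$. To see this, take $k=1$, $\hat A=\mathrm{diag}(2,0)$ and $A=\mathrm{diag}(1-\eta,1+\eta)$ with $\eta>0$ small. Then $\nu\|C_{ab}-\hat C_{ab}\|=2\sqrt2$, while $\|\Delta\|=\sqrt2(1+\eta)$.

## 4 Evaluation

**Strength of the result.** Large $m$ and $n$ alone do not make the failure probability small. Let $\Phi$ be the standard normal distribution function.

**Proposition 3.** *Let $m\ge2$ and let the errors be Gaussian. Then*

$$\sup_Y\ \mathbb P(\epsilon_{eig}>Tol_F)\ \ge\ 1-\Phi\big(\sqrt\sigma/\max_i\sigma_i\big),$$

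*where the supremum is over rank-one matrices with centered columns.*

Gaussian errors satisfy both distributional assumptions of [7]. With $\sigma_i^2=2^{-i}$, the failure probability therefore exceeds $0.07$ for suitable data, however large $m$ and $n$ are. By (1), Theorem 1 and Proposition 3, those assumptions guarantee a vanishing failure probability for all data **if and only if** $\max_i\sigma_i^2/\sigma\to0$.

We have not optimized the constant $160$. Part (b) proves the asymptotic claim, but it gives no numerical guarantee for a network as small as the 41-link example in [7]. The spectral-norm and false-alarm estimates of [7] are separate approximations, which we do not address.

**Simplicity of the proof.** The two arguments compare as follows.

| Step | Argument in [7] | Argument here |
|---|---|---|
| Expectation | Polar decomposition of each column and two cited moment formulas on the sphere | Two moments of the entries of $WW^T$ |
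| Fluctuations | A cited spherical variance bound and a product expansion for $Y^TW$, with the calculation for $W^TW$ omitted | One lemma, proved below and used twice |
| Passing from $\lambda_i$ to $\hat\lambda_i$ | Not addressed | Included in the first use of the lemma |
| Conclusion | Leading-order comparison for equal Gaussian variances | The inequalities of Markov and Chebyshev |

## 5 Conclusion

The tolerance bound for distributed PCA follows from independence and four moments by an elementary argument. It holds in expectation without further conditions, and with high probability when no single monitor dominates the error. The same proof covers Gaussian errors and the bounded errors used to model local filters.

## 6 Appendix

We first prove the background facts, then Theorem 1, and finally Proposition 3. Of the background facts, Theorem 1 uses only Lemma 4.

### 6.1 Background

**A variance inequality.**

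**Lemma 4.** *Let $\beta>0$, and let $\xi_1,\dots,\xi_r$ be independent and centered, with $\mathbb E\xi_j^4\le\beta\,\mathbb E\xi_j^2<\infty$. If the polynomial $q$ has degree at most two in each variable, then*

$$\operatorname{Var}q(\xi)\le\beta\,\mathbb E\|\nabla q(\xi)\|^2<\infty .$$

*Proof.* Both sides are finite by independence. For one variable, write $q=c+a\xi+b\xi^2$ and $v=\mathbb E\xi^2$. Since $\operatorname{Var}(\xi^2)\le v(\beta-v)$, the triangle and Cauchy–Schwarz inequalities give

$$\operatorname{Var}q\le\big(|a|\sqrt v+|b|\sqrt v\sqrt{\beta-v}\big)^2\le\beta(a^2+b^2v)\le\beta\,\mathbb E(a+2b\xi)^2 .$$

For several variables, let $\mathbb E_1$ and $\operatorname{Var}_1$ act on $\xi_1$ alone, so that

$$\operatorname{Var}q=\mathbb E\operatorname{Var}_1q+\operatorname{Var}(\mathbb E_1q).$$

The first term is at most $\beta\,\mathbb E(\partial_1q)^2$. By induction and Jensen's inequality, the second is at most $\beta\sum_{j>1}\mathbb E(\mathbb E_1\partial_jq)^2\le\beta\sum_{j>1}\mathbb E(\partial_jq)^2$. ∎

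**Eigenvalue and subspace perturbation (proof of Proposition 2).** Let $(v_i)$ and $(\hat v_j)$ be the orthonormal eigenbases of $A$ and $\hat A$. As in [6], put $\pi_{ij}=(v_i^T\hat v_j)^2$. Every row and column of $\pi$ sums to one. Since $v_i^T\Delta\hat v_j=(\lambda_i-\hat\lambda_j)v_i^T\hat v_j$,

$$\|\Delta\|^2=\sum_{i,j}\pi_{ij}(\lambda_i-\hat\lambda_j)^2. \tag{3}$$

Let $g_r=\lambda_r-\lambda_{r+1}\ge0$, with $\lambda_{n+1}=0$, and define $\hat g_s$ likewise. The usual summation by parts gives

$$\sum_{i,j}\pi_{ij}\lambda_i\hat\lambda_j=\sum_{r,s}g_r\hat g_s\sum_{i\le r,\,j\le s}\pi_{ij}\le\sum_{r,s}g_r\hat g_s\min(r,s)=\sum_i\lambda_i\hat\lambda_i .$$

Expanding the squares in (3) now yields $\|\Delta\|^2\ge n\,\epsilon_{eig}^2$.

The blocks $\{j\le k<i\}$ and $\{i\le k<j\}$ of $\pi$ have the same sum,

$$\tau=k-\sum_{i,j\le k}\pi_{ij}=\tfrac12\|C_{ab}-\hat C_{ab}\|^2 .$$

Put $\nu''=\lambda_k-\hat\lambda_{k+1}$ and $x_+=\max(x,0)$. Keeping only these two blocks in (3) gives $\|\Delta\|^2\ge\tau\big((\nu'_+)^2+(\nu''_+)^2\big)$. This implies the first subspace bound. It also implies the second, because $\nu'+\nu''\ge\nu$ makes the bracket at least $\nu^2/2$. ∎

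### 6.2 Error matrix analysis

**Expectation bound (proof of Theorem 1(a)).** Let $G=WW^T$. Each entry $G_{st}=\sum_iW_{si}W_{ti}$ is a sum of independent terms, so

$$\mathbb EG=\sigma I,\qquad \mathbb EG_{tt}^2=\sigma^2+\sum_i(\mu_i^4-\sigma_i^4),\qquad \mathbb EG_{st}^2=\sum_i\sigma_i^4\quad(s\ne t).$$

Therefore

$$\mathbb E\|Y^TW\|^2=\mathbb E\operatorname{tr}(Y^TGY)=\sigma\|Y\|^2,\qquad \mathbb E\|W^TW\|^2=\mathbb E\|G\|^2=B^2-m\sum_i\sigma_i^4. \tag{4}$$

Since $\|\Delta\|\le2\|Y^TW\|+\|W^TW\|$, Jensen's inequality gives $\mathbb E\|\Delta\|\le2\sqrt\sigma\,\|Y\|+B=\sqrt n\,Tol_F^\circ$. Finally, $\|Y\|=\|\mathbb E\hat Y\|\le\mathbb E\|\hat Y\|$ gives $Tol_F^\circ\le\mathbb E\,Tol_F$. ∎

**Probability bound (proof of Theorem 1(b)).** We may assume $\rho\le1/160$. Let $S=\mathbb E\|\hat Y\|^2=\|Y\|^2+m\sigma$. Split $\hat A-\mathbb E\hat A$ into its diagonal part $D$ and its off-diagonal part $N$, and put

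$$u=\frac{\|\hat Y\|^2}{S},\qquad d=\frac{\|D\|^2}{\sigma S},\qquad p=\frac{\|N\|^2}{\sigma S}.$$

The bias $\mathbb E\hat A-A=m\operatorname{diag}(\sigma_i^2)$ has norm at most $B$. Hence

$$\|\Delta\|\le\sqrt{\sigma S\,(p+d)}+B,\qquad\text{while}\qquad \sqrt n\,Tol_F=\sqrt{\sigma S\cdot4u}+B .$$

It suffices to show that $p+d\le4u$ with the stated probability.

*Diagonal terms.* The gradient of $\|\hat Y\|^2$ with respect to $W$ is $2\hat Y$, so Lemma 4 gives $\operatorname{Var}\|\hat Y\|^2\le4\beta S$. This variance equals $\mathbb E\|D\|^2$, because the diagonal entries of $\hat A$ are independent and sum to $\|\hat Y\|^2$. As $S\ge\sigma$, we obtain

$$\mathbb Eu=1,\qquad \operatorname{Var}u\le4\rho,\qquad \mathbb Ed\le4\rho .$$

*Off-diagonal terms.* Independent variables $x,y$ satisfy $\operatorname{Var}(xy)=\operatorname{Var}(x)\,\mathbb Ey^2+\operatorname{Var}(y)(\mathbb Ex)^2$. Thus

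$$\mathbb E\|N\|^2=\sum_{i\ne j}\sum_t\operatorname{Var}(\hat Y_{ti}\hat Y_{tj})\le\sum_{i,j,t}\big(\sigma_i^2\,\mathbb E\hat Y_{tj}^2+\sigma_j^2\,\mathbb E\hat Y_{ti}^2\big)=2\sigma S,$$

that is, $\mathbb Ep\le2$. Each entry of $N$ is affine in each entry of $W$, so Lemma 4 applies to $\|N\|^2$. Its gradient is $4\hat YN$, which has norm at most $4\|\hat Y\|\,\|N\|$. After normalizing, this gives

$$\operatorname{Var}p\le16\rho\,\mathbb E[up]=16\rho\big(\mathbb Ep+\operatorname{Cov}(u,p)\big)\le32\rho+8\rho\,(\operatorname{Var}u+\operatorname{Var}p).$$

Since $8\rho\le1/20$ and $\operatorname{Var}u\le4\rho$, rearranging yields $\operatorname{Var}p\le34\rho$.

*Combining the bounds.* By the inequalities of Chebyshev and Markov,

$$\mathbb P(p>3)\le34\rho,\qquad \mathbb P(d>\tfrac15)\le20\rho,\qquad \mathbb P(u<\tfrac45)\le100\rho .$$

With probability at least $1-160\rho$, none of these events occurs, and then $p+d\le\frac{16}5\le4u$.

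If $\|Y\|^2\ge4m\sigma$, then also $\frac{16}{5}\le4\|Y\|^2/S$, which gives the bound with $Tol_F^\circ$. ∎

**The abbreviated tolerance.** The proof of (b) uses only $B^2\ge m^2\sum_i\sigma_i^4$, so $B^2$ may be replaced there by $m(m+n)\sum_i\sigma_i^4$. If $\mu_i^4\le2\sigma_i^4$ for all $i$, then (4) and $\sigma^2\le n\sum_i\sigma_i^4$ show that this quantity also bounds $\mathbb E\|W^TW\|^2$. The replacement is then valid in (a) as well.

### 6.3 A dominant monitor

**Proof of Proposition 3.** Suppose that $\sigma_1$ is the largest of the $\sigma_i$, and let $W_1$ be the first column of $W$. Fix a unit vector $a\in\mathbb R^m$ whose coordinates sum to zero. Let $Y$ have first column $Ra$, with $R>0$, and all other columns zero.

Then $\lambda_1=R^2$ and $\hat\lambda_1\ge\hat A_{11}\ge R^2+2R\,a^TW_1$. Consequently

$$\sqrt n\,(\epsilon_{eig}-Tol_F)\ \ge\ 2R\,(a^TW_1-\sqrt\sigma)-2\sqrt\sigma\,\|W\|-B .$$

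On the event $a^TW_1>\sqrt\sigma$, the right side is positive for all large $R$. This event has probability $1-\Phi(\sqrt\sigma/\sigma_1)$. Letting $R\to\infty$ and applying Fatou's lemma completes the proof. ∎
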